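# Deep ReLU Networks Have Simple Polytopes for a Simple Reason

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan et al. bounded the average number of faces of the polytopes of a ReLU network by a linear function of the input dimension $d$. We give a short proof from one observation: each region of a hyperplane arrangement need only pay for the faces through its point nearest to the origin. This yields their one-layer bound with the same constants. A change of signs then handles all depths at once and gives their bound $3d-2+O(1/n)$ at random initialization, as a ratio of expectations. We do not prove the deep bound for every choice of weights, because in that form it is false. Our counterexample also refutes the bound $2d$ later claimed for almost all networks.

**Impact Statement.** We show in which sense depth keeps polytopes simple. At initialization, the mean face number has a bound independent of depth. In the worst case, it grows linearly with depth.

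## I. Introduction

A ReLU network cuts its input space into convex polytopes and is affine on each. Their number measures the expressive power of the network. Fan et al. [1] turned attention to their shape, and observed that a typical polytope has few faces. Their main theorem bounds the average face number on a large cube $[-B,B]^d$ in three cases.

- **(A)** One hidden layer of $n$ neurons in general position: at most $2d+O(1/n)$, and at most $2d+1$ if $n>2d^2+d$ [1, Theorem 8].
- **(B)** Any depth and $d=2$: at most $4$ [1, Theorem 9].
- **(C)** Any depth, width $n$ and zero biases: at most $3d-2+O(1/n)$, and at most $3d-1$ once $n$ exceeds a constant $C_d$ [1, Theorem 10].

The proofs of (A) and (C) use triangulations, Zaslavsky's theorem and an alternating sum over subarrangements. The proof of (C) also treats the zero set of every neuron as a hyperplane, although these sets bend after the first layer. Is there a direct reason for the bounds, and does it survive the bending? We make three contributions.

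- We charge each face to an adjacent region, so that no region pays for more than $d$ faces (Lemma 1). This needs no induction, counting formula or genericity assumption. We deduce (A) in full, and (C) for one layer in general position.
- We show that, in expectation, a random deep network is exactly a weighted sum of hyperplane arrangements (Lemma 4). This proves (C) at initialization, uniformly in the depth, with the average also taken over the random weights.
- We show that (C) is false for arbitrary weights, and even for generic weights (Theorem 1). So it cannot be proved as printed.

## II. Related Work

**Faces of polytopes.** The inequality in Lemma 1, on $\mathbb R^d$, is due to Fukuda, Saito, Tamura and Tokuyama [3]. Gaines and Bi [2] state the same bound $2d$ for almost all deep networks. They argue by a double induction on the dimension and the number of neurons, using a classification of cells. Theorem 1 shows that their statement fails. Our proof of Lemma 1 adapts two standard ideas: identifying a region by an extreme point [4, Section 6.1], and noting that $d$ constraints determine an optimum [5]. Lemma 2 and its method are classical.

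**Random networks.** Expected numbers of polytopes have been estimated by analytic methods [6], [7]. We instead follow Wendel [8] in averaging over signs. Hanin and Nica [9, Proposition 2] used random sign changes to study the Jacobian of a ReLU network at one input. We apply them to a whole polytope.

**Complicated partitions.** Section IV of [1] sketches a network with biases whose average is large in a limit of infinite weights. Our example has finite weights and survives perturbation. It is modeled on the high-genus surfaces of McMullen, Schulz and Wills [10] and the deformed cubes of Joswig and Ziegler [11].

## III. Preliminaries

The network is fully connected, with $L$ hidden layers, $N$ hidden neurons and parameters $\theta$. The input space is $[-B,B]^d$ unless we specify $\mathbb R^d$. The $2d$ facets of the cube are its *walls*.

**Definition 1 (Polytopes and faces).** The *pattern* of an input is the vector $s\in\{\pm1\}^N$ with $s_i=1$ exactly when neuron $i$ has positive pre-activation. If the set of inputs with pattern $s$ has nonempty interior, its closure $Q_s$ is a *polytope* of the network. A *face* is a $(d-1)$-dimensional face. It is *inner* if it lies in no wall.

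Let $R$ be the number of polytopes. Let $I$ and $W$ be the numbers of inner faces and wall faces, summed over the polytopes, and put $F=I+W$. The average face number is $F/R$. We use the same letters for the closed regions of a hyperplane arrangement.

The definition in [1] omits polytopes on which a pre-activation vanishes identically. We keep them so that the polytopes tile the cube. Theorems 1, 2 and 4 hold under either convention, with the same proofs.

**Preliminary 1 (Freezing a pattern).** Given $s$, replace the ReLU of neuron $i$ by the identity if $s_i=1$, and by zero otherwise. The pre-activations become affine functions $z_i^s$ on $\mathbb R^d$. Going through the layers in order shows that $x$ has pattern $s$ if and only if

$$z_i^s(x)>0\ \text{ when } s_i=1,\qquad z_i^s(x)\le 0\ \text{ when } s_i=-1. \tag{1}$$

Let $\mathcal A_s$ be the arrangement of the zero sets of the nonconstant $z_i^s$.

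**Preliminary 2 (General position).** Hyperplanes in $\mathbb R^d$ are in *general position* if any $d$ or fewer have independent normals and no $d+1$ have a common point. We write $\Phi(n,d)=\sum_{i=0}^d\binom ni$.

## IV. Construction of Networks with Complicated Polytopes

We first show that a deep bound cannot hold for all weights. The proofs in Section V do not depend on this section.

**Theorem 1 (Large averages).** *Let $L\ge5$ and $n\ge9$, and let $B$ be large enough.*

*(a) For $d=3$ and widths $3,n,\dots,n$, a nonempty open set of weights and biases has $I/R\ge (L-1)/8$, both on the cube and on $\mathbb R^3$.*

*(b) For $d\ge4$, zero biases and all widths $n$, some weights have $I/R\ge(L-1)/16$. A nonempty open set of weights has $I/R\ge(L-1)/2^n$.*

*Proof.* **Folding.** Put $m=L-1$ and $y=(x_1,x_2)$. Take a convex polygon with $m-1$ sides, given by affine inequalities $\ell_k(y)\ge0$. Choose $q_0$ in its interior. Choose $q_k$ just outside the midpoint of side $k$, so that $\ell_k(q_k)<0$ and all other $\ell_j(q_k)>0$. For $\delta>0$, define

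$$h_1=x_3,\qquad h_{k+1}=\big(|h_k|-\ell_k(y)\big)/\delta\quad(1\le k<m).$$

For $t\in\{\pm1\}^m$, the set where all $t_kh_k>0$ is $\{g_1,\dots,g_m>0\}$, where

$$g_1=t_1x_3,\qquad g_{k+1}=t_{k+1}\big(g_k-\ell_k(y)\big)/\delta .$$

The coefficient of $x_3$ in $g_m$ is nonzero, so $(y,g_m)$ are affine coordinates on $\mathbb R^3$. Since $g_k=\ell_k(y)+\delta t_{k+1}g_{k+1}$ for $k<m$, we have $g_k\to\ell_k(y)$ as $\delta\to0$ with these coordinates fixed. So we can fix $\delta$ such that, for every $t$, all the $g_j$ are nonzero at the following *test points*, and

- at $(q_0,1)$, all are positive;
- at $(q_k,1)$, only $g_k$ is negative $(1\le k<m)$;
- at $(q_0,-1)$, only $g_m$ is negative.

The segments from the first test point to the others cross $m$ different faces. Thus all $2^m$ sets are nonempty, and each has $m$ faces.

**The network for (a).** Give the first layer the pre-activations $x_i+c$. Take $c$ and $B$ so large that all test points are interior to the cube and to the polytope $P$ where this layer is fully active.

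Suppose that, on $P$, each of $x_1,x_2,h_k$ is an affine function of the outputs of layer $k$. This holds for $k=1$. In layer $k+1$, use the third function as the pre-activation of one *folding neuron*. Also write each of the three functions as a difference of two affine functions with positive coefficients and constant terms, and give each of these six a neuron. Fill the layer with further neurons having positive weights and biases.

Outputs are nonnegative, so the neurons with positive weights are active at every input. Since $|h_k|=2\,\mathrm{ReLU}(h_k)-h_k$, the outputs of layer $k+1$ express $x_1,x_2,h_{k+1}$ affinely on $P$, and the construction continues.

A pattern is determined by the first layer and the $m$ folding neurons. If the first layer has $r$ polytopes, then

$$R\le r\,2^m,\qquad I\ge m\,2^m. \tag{2}$$

Here $r\le8$. The proof of (2) uses only the positivity of certain parameters and finitely many strict inequalities for frozen pre-activations at the test points. These persist under small perturbations, which proves (a).

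**The network for (b).** Replace each constant term $a$ by $ax_4$, and ignore any further inputs. Let the first layer consist of the three forms $x_i+cx_4$ and $n-3$ copies of $x_4$. In later layers, carry $x_4$ with two more neurons having positive weights. Place the test points at $x_4=1$.

The neurons with positive weights are all active if some first-layer neuron is active, and all inactive otherwise. So (2) still holds, with $r=16$. After a small perturbation of the weights it holds with $r\le2^n$. ∎

Taking $L=48d$ in (b) gives $F/R>3d-1$ for every $n\ge9$, contrary to (C). With larger $L$, (C) fails on an open set of weights. Taking $L\ge50$ in (a) contradicts [2, Theorem 3.1].

**Remark 1. A picture.** Let the first layer form a large cubic grid. Let one second-layer neuron compute $\tau(x_1)+\tau(x_2)+\tau(x_3)-3/2$ on the grid, where $\tau$ is the distance to the nearest even integer. It cuts each grid cube along a hexagon into two polytopes with seven faces. The induction in [2] needs the cells of such a surface to have at most four edges on average.

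## V. Theoretical Explanation

**Geometric idea.** Two adjacent regions of an arrangement have a convex union, on which the distance to the origin has only one local minimum. So the nearest point of at least one of them lies on their common face.

### A. Bound of the #Faces in an Arrangement

**Lemma 1 (Charging).** *In any arrangement in $\mathbb R^d$, each region can be made the owner of at most $d$ hyperplanes so that, whenever two regions are separated by $H$ alone, one of them owns $H$. Consequently $I\le2dR$, both on $\mathbb R^d$ and on the cube.*

*Proof.* Small generic translations of the hyperplanes preserve every existing region and its side of each hyperplane. So we may assume that no point lies on more than $d$ hyperplanes. Let each region own the hyperplanes through its point nearest to the origin.

If $P$ and $Q$ are separated by $H$ alone, then $P\cup Q$ is convex. If neither nearest point lay on $H$, they would be two distinct local minima of the strictly convex function $\|x\|^2$ on $P\cup Q$, which is impossible.

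Now charge each shared face to an adjacent region that owns its hyperplane. There are at most $dR$ shared faces, and $I$ counts each twice. ∎

**Lemma 2 (Zero biases).** *If an arrangement has at least $n\ge2$ distinct hyperplanes, all through the origin, then $I\le 2(d-1)\frac{n}{n-1}R$.*

*Proof.* The regions are cones, so $I$ and $R$ are the same on the cube and on $\mathbb R^d$. Some hyperplane $H=\{a\cdot x=0\}$ contributes at most $I/n$ to $I$. Every region, and every face not in $H$, appears in exactly one of the slices $a\cdot x=\pm1$. Lemma 1 in these two slices gives $I-I/n\le2(d-1)R$. ∎

For the wall faces of one-layer networks we need the classical count of regions. Nearest points give this too.

**Lemma 3 (Counting).** *Any $n$ hyperplanes cut $\mathbb R^d$ into at most $\Phi(n,d)$ regions, with equality in general position.*

*Proof.* A small perturbation destroys no region, so assume general position. For a set $S$ of at most $d$ hyperplanes, let $p_S$ be the projection of a point $o$ onto their intersection. For generic $o$ these points are distinct. Hence $p_S$ lies on no further hyperplane, and $p_S-o=\sum_{i\in S}\lambda_ia_i$ with all $\lambda_i\ne0$, where the $a_i$ are the normals.

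In every region, the point nearest to $o$ is some $p_S$. Conversely, $p_S$ is the nearest point of a region containing it exactly when $(p_S-o)\cdot(x-p_S)\ge0$ on that region. As the $a_i$ are independent, this holds for just one region, the one with $\lambda_ia_i\cdot(x-p_S)\ge0$ for all $i\in S$. So the regions correspond bijectively to the sets $S$. ∎

### B. Initialization

**Theorem 2 (One hidden layer).** *Consider one hidden layer of $n\ge d$ neurons.*

*(a) If the hyperplanes are in general position and $B$ is large enough, then*

$$F/R\le 2d+\frac{2d^2}{n-d+1}.$$

*This is at most $2d+1$ when $n>2d^2+d$.*

*(b) If $d\ge2$, the biases are zero and any $d$ weight vectors are independent, then*

$$F/R\le(3d-2)\,\frac{n}{n-d+1}.$$

*Proof.* Lemma 3, applied in each wall, gives $W\le2d\,\Phi(n,d-1)$.

(a) Once every region meets the interior of the cube, $R=\Phi(n,d)$. For $i<d$ we have $\binom ni\le\frac d{n-d+1}\binom n{i+1}$, so $W\le\frac{2d^2}{n-d+1}R$. Add the bound of Lemma 1.

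(b) Let $a$ be one weight vector. The other hyperplanes are in general position in each slice $a\cdot x=\pm1$, so $R=2\Phi(n-1,d-1)$. For $i<d$ we have $\binom ni\le\frac n{n-d+1}\binom{n-1}i$, so $W\le\frac{dn}{n-d+1}R$. Add the bound of Lemma 2. ∎

Case (B) already has a very short proof in [1], which we include for completeness.

**Theorem 3 (Any depth, $d=2$).** *Every network with two inputs has $F/R\le4$.*

*Proof.* The partition arises from the square by repeatedly cutting one convex polygon in two. Each cut raises $R$ by one and $F$ by at most four. ∎

The next lemma removes depth from the problem.

**Lemma 4 (Random signs).** *Suppose the parameters are independent and each is symmetrically distributed about zero. Zero biases are allowed. There are numbers $c_s\ge0$, depending only on $s$ and on which $z_i^s$ vanish identically, such that*

$$\mathbb E\,X=\sum_s\mathbb E\big[c_s\,X(\mathcal A_s)\big]\qquad\text{for each } X\in\{R,I,F\}.$$

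*Proof.* Choose $\varepsilon\in\{\pm1\}^N$ uniformly and independently of $\theta$. For each $i$, multiply the bias and all incoming and outgoing weights of neuron $i$ by $\varepsilon_i$. This preserves the law of the parameters. The weight from $j$ to $i$ is multiplied by $\varepsilon_i\varepsilon_j$, so, layer by layer, $z_i^s$ becomes $\varepsilon_iz_i^s$.

Fix $\theta$ and $s$. If some $z_i^s\equiv0$ has $s_i=1$, then (1) fails for every $\varepsilon$, and we set $c_s=0$. Otherwise, (1) prescribes independent fair signs for the $k$ functions $z_i^s$ that are not identically zero. So $Q_s$ equals each region of $\mathcal A_s$ with probability $c_s=2^{-k}$, and is absent in the remaining cases. Sum over $s$ and average over $\theta$. ∎

**Theorem 4 (Any depth, at initialization).**

*(a) Under the hypothesis of Lemma 4, $\mathbb E I/\mathbb E R\le2d$ for all widths and depths.*

*(b) Let $d\ge2$, let the biases be zero, and let the first layer have $n\ge2$ neurons. Let the weights be independent, with a common centered normal or uniform law in each layer, as in Xavier and Kaiming initialization. Then*

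$$\frac{\mathbb E F}{\mathbb E R}\le 3d-2+\frac{2d-2}{n-1}+d(1-p)^n,$$

*where $p>0$ depends only on $d$. In particular, the ratio is at most $3d-1$ for $n>C_d$, whatever the depth.*

*Proof.* (a) Apply Lemma 1 to each $\mathcal A_s$ in Lemma 4.

(b) Each $\mathcal A_s$ consists of hyperplanes through the origin. These include the $n$ first-layer hyperplanes, which are almost surely distinct.

If a first-layer weight vector $w$ has $|w_i|>\sum_{j\ne i}|w_j|$, its hyperplane strictly separates the walls $x_i=\pm B$, so no region touches both. Let $u$ be the number of coordinates $i$ with no such vector. Each region then has at most $d+u$ wall faces, and Lemma 2 gives

$$F(\mathcal A_s)\le\Big(3d-2+\frac{2d-2}{n-1}+u\Big)R(\mathcal A_s). \tag{3}$$

A given vector serves a given coordinate with a positive probability that does not depend on the scale of its law. Let $p$ be the smaller of the values for the normal and uniform laws. Then $\mathbb Eu\le d(1-p)^n$.

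To average the term containing $u$, we check that $c_sR(\mathcal A_s)$ is almost surely constant. It is classical that the number of regions cut out by linear forms depends only on which subsets of them are linearly independent [12]. This information also determines $c_s$. Dependence of a given subset of the $z_i^s$ means that its Gram determinant vanishes. That determinant is a polynomial in $\theta$, so it vanishes either always or with probability zero.

Now multiply (3) by $c_s$, take expectations, and apply Lemma 4. ∎

**Remark 2. Meaning of the average.** By the law of large numbers, $\mathbb EF/\mathbb ER$ is the limiting average face number over all polytopes collected from many independent initializations. Theorem 4 does not assert concentration for a single draw.

### C. After Training: Arbitrary and Low-Rank Weights

Training need not preserve sign symmetry, but Lemma 1 still applies one layer at a time.

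**Theorem 5 (Arbitrary weights).** *If the first weight matrix has rank $d_0$, then $I/R\le2d_0L$ and $F/R\le2d_0L+2d$.*

*Proof.* The polytopes form a polyhedral complex [13], so each inner face is a face of exactly two of them. Consider the first layer at which their patterns differ. Both lie in one polytope of the preceding layers, where this layer acts as a hyperplane arrangement. They lie in adjacent regions of that arrangement. Charge the face to a polytope whose region owns its hyperplane.

All normals lie in the span of the first-layer weight vectors, so Lemma 1 applies in dimension $d_0$. Each polytope is therefore charged at most $d_0$ faces per layer. It also has at most $2d$ wall faces. ∎

By Theorem 1, linear growth in $L$ is the true worst-case order.

**Remark 3. Walls at low rank.** Theorems 11 and 12 of [1] state the low-rank variants $2d_0+d-1$ and $2d_0+1$, with wall faces counted. These fail for large $d$. If a network reads only two coordinates, each polytope is a polygon times a $(d-2)$-cube. It has at least $2d-1$ faces, which exceeds both values for $d\ge5$.

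## VI. Conclusion

The face bounds of Fan et al. rest on two facts. A region of an arrangement pays for at most $d$ faces, and a random deep network is, in expectation, a weighted sum of arrangements. Cases (A) and (B) hold as stated. Case (C) is false for arbitrary weights, but it holds with its original constant for one generic layer and, as a ratio of expectations, at initialization for every depth.
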